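# A Bayesian sparse factor model that recovers the factor dimensionality at the exact detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a prior for the high-dimensional sparse factor model whose posterior identifies the number of factors down to the information-theoretic limit. Suppose that the true $p\times r$ loading matrix has at most $s$ nonzero rows, with $s=o(p)$, $s\log(p/s)=o(n)$ and $r^2=o(p\log(p/s))$. The posterior concentrates on $r$ once the ratio of the eigengap to the noise variance exceeds $(2+\delta)\sqrt{s\log(p/s)/n}$, and no procedure that adapts to $r$ succeeds with $2-\delta$ in place of $2+\delta$. The prior uses no knowledge of the sparsity, the dimensionality or the noise variance. Neither a beta-min condition nor a bound on the largest eigenvalue is needed. A non-asymptotic version covers all $r\le p/2$ and gives exact recovery throughout the range in which Ohn, Lin and Kim (2024) recover $r$ up to a factor $1+\delta$. We also prove that their prior can miss the threshold by a factor of order $\sqrt r$.

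## 1 Introduction

This paper asks how weak a factor can be while a posterior distribution still finds the number of factors. We observe

$$Y_1,\dots,Y_n\overset{\rm iid}{\sim}N(0,\Sigma),\qquad \Sigma=BB^\top+\psi I,$$

where $B$ is a $p\times\xi$ loading matrix and $\psi>0$ is the noise variance. The true loading matrix $B^\star$ has rank $r$ and at most $s$ nonzero rows. The difficulty of recovering the *factor dimensionality* $r$ is governed by the *eigengap* $\lambda_r(B^\star B^{\star\top})$.

In the frequentist literature, Cai, Ma and Wu (2015) showed that the smallest detectable eigengap has order $\sqrt{s\log(ep/s)/n}$ when $\psi^\star=1$. Their estimator uses $s$, and its guarantee assumes that all spikes have comparable size. The estimator of Cai, Ma and Wu (2013) does not use $s$ but needs a larger eigengap.

Among Bayesian results, Ročková and George (2016) bound the posterior dimensionality from above, and Ohn and Kim (2022) prove consistency for a prior that depends on $s$. Gao and Zhou (2015) obtain adaptive consistency when $r\lesssim\log p$, the noise variance is known, and the spikes stay away from zero and infinity. Recently, Bhattacharya and Bhattacharya (2026) excluded underestimation for a Dirichlet process prior and left the corresponding statement on overestimation as a conjecture.

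The closest work is that of Ohn, Lin and Kim (2024), on their adaptive spike and slab (AdaSS) prior. Let $\lambda$ be an upper bound on the largest eigenvalue of $\Sigma^\star$. Their Theorem 1 assumes $r\le p/2$, $\lambda\lesssim s$, a noise variance bounded away from zero, and

$$\lambda_r(B^\star B^{\star\top})\ \ge\ c_0\lambda\sqrt{sr\log(p\vee n)/n},\tag{1.1}$$

where $c_0$ is large and the right side tends to zero. It also has a beta-min condition: every nonzero column of $B^\star B^{\star\top}$ has norm at least the right side of (1.1). The conclusion is that $r\le\xi\le(1+\delta)r$ a posteriori, and that $\xi=r$ if moreover $r\lesssim\log(p\vee n)/\log n$.

We give a prior for which this theorem improves in several respects at once. The factor $\lambda\sqrt r$ in (1.1) is replaced by $\psi^\star$ as long as $r^2\lesssim p\log(ep/s)$, and in the sparse regime the leading constant is optimal. The dimensionality is recovered exactly, with no logarithmic restriction on $r$. The beta-min condition and the bounds on $\lambda$ and $\psi^\star$ are removed.

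The usual argument by prior mass and tests controls log marginal likelihoods only up to the complexity of all $sr$ loadings. We instead compare parameters that differ by one small edit. To exclude spurious factors at the exact threshold, we change the parameter and the data together, using the monotonicity of the posterior normalizing constant along pure noise directions (Lemmas 9 and 10).

Section 2 defines the prior, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

### 1.1 Notation

Let $Y$ be the $n\times p$ data matrix and $\widehat\Sigma=Y^\top Y/n$. Under $\Sigma$, its density, law and expectation are $\mathsf p_\Sigma$, $\mathsf P_\Sigma$ and $\mathsf E_\Sigma$. We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $K^+$ for the pseudo-inverse. Eigenvalues are in decreasing order.

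For $S\subset[p]=\{1,\dots,p\}$, the space $\mathbb R^S$ consists of the vectors supported in $S$. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_S=P_{\mathbb R^S}$. The function $h(m)=m\log(ep/m)$, with $h(0)=0$, increases on $[0,p]$ and satisfies $h(m)-m\le\log\binom pm\le h(m)\le p$. We assume $p\ge2$. The letters $c,C$ denote positive universal constants that may change between lines.

## 2 Proposed prior

### 2.1 Prior distribution

Write $\Sigma=\psi(I+M)$ with $M\succeq0$, and let $\xi=\operatorname{rank}(M)$. Any $p\times\xi$ square root of $\psi M$ serves as the loading matrix. There are two hyperparameters, an accuracy $\varepsilon\in(0,1)$ and a confidence level $\ell\ge1$.

For a pair $F=(S,q)$, with $S\subset[p]$ and $q$ a nonnegative integer, put

$$a_F=(|S|+\ell)\Big(1+\frac{q^2}{p}\Big),\qquad b_F=h(|S|)+\varepsilon^{-8}a_F,\qquad \tau_F=2\sqrt{b_F/n}.\tag{2.1}$$

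We call $F$ a *frame* if $q\le p/2$ and $b_F\le\varepsilon^8n$. A *state* is a frame together with a matrix $M=P_SMP_S\succeq0$ of rank at most $q$. For each state fix, measurably, an orthonormal eigenbasis $e_1,\dots,e_{|S|}$ of $M$ on $\mathbb R^S$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. A state can be edited in two ways.

**Frame edit.** Draw $i,j,q'$ independently, each taking the value $k\ge0$ with probability $2^{-k-1}$. Form $S'$ from a uniformly chosen $i$-subset of $S$ and a uniformly chosen $j$-subset of $[p]\setminus S$. Move to the frame $(S',q')$ and the matrix $P_{S'}MP_{S'}$.

**Matrix edit.** Select each $e_j$ independently with probability $1/2$, and draw $v$ uniformly from the unit sphere of the span of the selected vectors. Draw $t$ from the centered Cauchy distribution with scale $n^{-1/2}$. With $K=M(I+M)^{-1}$, let $\gamma(v)=1/(v^\top K^+v)$ if $v\in\operatorname{range}(M)$, and $\gamma(v)=0$ otherwise. Keep the frame and define $M'$ by

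$$I+M'=(I+M)^{1/2}(I+t'vv^\top)(I+M)^{1/2},\qquad t'=\max\{t,-\gamma(v)\}.\tag{2.2}$$

Since $M'$ is congruent to $K+t'vv^\top$, it is positive semidefinite. For $v\in\operatorname{range}(M)$, the rank is unchanged if $t>-\gamma(v)$ and drops by one otherwise.

An edit that cannot be carried out, or does not produce a state, changes nothing. Start from $F=(\emptyset,0)$ and $M=0$. At every step, stop with probability $1/2$, and otherwise apply one of the two edits, chosen with equal probability. Let $\mu$ be the law of the final state. Independently, let $\log\psi$ have the standard Laplace distribution, and let $\nu$ be the joint law. The prior is

$$d\Pi\ \propto\ \exp\{-\varepsilon^3b_F(1+J)\}\,d\nu,\qquad J=\big|\{j:0<\lambda_j<(1+\varepsilon)\tau_F\}\big|.\tag{2.3}$$

It is proper and depends only on $n,p,\varepsilon,\ell$. The posterior $\Pi(\cdot\mid Y)$ is formed with the exact likelihood.

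### 2.2 Properties of the prior

If $Q$ is the Markov kernel of either edit, then $\mu Q\le4\mu$, by the geometric stopping rule. Thus, for nonnegative functions $\phi,\phi'$ of the state,

$$\phi\le Q\phi'\quad\Longrightarrow\quad\int\phi\,d\mu\le4\int\phi'\,d\mu.\tag{2.4}$$

So a new factor costs a bounded number of edits, however many factors are present. Under the AdaSS prior, by contrast, each new row is charged once for every column.

**Remark 1.** Penalizing small spikes is related to the prior eigengap of Gao and Zhou (2015) and to the non-local priors of Johnson and Rossell (2010). The weight $h(|S|)$ comes from complexity priors (Castillo and van der Vaart, 2012). The edits resemble the moves of Green (1995), although here they generate the prior. Bounding posterior mass by mapping poor parameters to better ones is an idea used by Hoffmann, Rousseau and Schmidt-Hieber (2015).

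## 3 Asymptotic properties of the posterior distribution

### 3.1 Class of covariance matrices

For $1\le s\le p$ and $0\le r\le s$, let

$$\mathcal C(p,r,s,\zeta)=\big\{BB^\top+\psi I:\ B\in\mathbb R^{p\times r}\text{ has at most }s\text{ nonzero rows},\ \psi>0,\ \lambda_r(BB^\top)\ge\zeta\psi\big\}.$$

For $r=0$ this is $\{\psi I:\psi>0\}$. It differs from the class of Ohn, Lin and Kim (2024) in three ways.

- The eigengap $\zeta$ is measured in units of the noise variance, which is arbitrary.
- The largest eigenvalue is unrestricted, so barely detectable factors may coexist with arbitrarily strong ones.
- Nonzero rows may be arbitrarily small.

### 3.2 Posterior consistency of the factor dimensionality

**Theorem 1.** *There are universal constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\ell\ge1$ and $r\le p/2$. Suppose that*

$$b_\star:=s\log\frac{ep}{s}+\varepsilon^{-8}(s+\ell)\Big(1+\frac{r^2}{p}\Big)\le\varepsilon^8n,\qquad \zeta\ge\frac{2+4\varepsilon}{1-r/p}\sqrt{\frac{b_\star}{n}}.\tag{3.1}$$

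*Then the prior (2.3) satisfies*

$$\sup_{\Sigma^\star\in\mathcal C(p,r,s,\zeta)}\mathsf E_{\Sigma^\star}\Pi(\xi\ne r\mid Y)\le Ce^{-\ell}.$$

From now on, $p,r,s,\zeta$ may depend on $n$ in asymptotic statements.

**Corollary 2.** *The supremum in Theorem 1 tends to zero in each of the following cases.*

1. *Take $\varepsilon=\varepsilon_0$ and $\ell=\log n$. Assume $r\le p/2$, $sr\log(p\vee n)=o(n)$ and $\zeta\ge C\sqrt{sr\log(p\vee n)/n}$.*
2. *Take $\varepsilon=\varepsilon_0$ and $\ell=\sqrt{\log(ep)}$. Assume $p\to\infty$, $r^2\le p\log(ep/s)$, $s\log(ep/s)\le cn$ and $\zeta\ge C\sqrt{s\log(ep/s)/n}$.*
3. *Fix $\delta>0$, and take $\varepsilon=\varepsilon_0\wedge(\delta/5)$ and $\ell=\sqrt{\log(ep)}$. Assume $s=o(p)$, $s\log(p/s)=o(n)$, $r^2=o(p\log(p/s))$ and*
$$\zeta\ge(2+\delta)\sqrt{s\log(p/s)/n}.$$

Because $\psi^\star\le\lambda$, case 1 covers every parameter sequence in Theorem 1 of Ohn, Lin and Kim (2024), and it always gives $\xi=r$. Case 2 attains the detection rate of Cai, Ma and Wu (2015) adaptively. The restriction on $r$ in cases 2 and 3 holds whenever $r\le\sqrt p$. When $p\ge n$, this already follows from the assumptions of Ohn, Lin and Kim.

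**Remark 2 (Known noise variance).** If $\psi^\star$ is known, fix $\psi=\psi^\star$, put $a_F=|S|+\ell$, and allow $q\le p$. Theorem 1 then holds for all $r\le s$, with the factors $1+r^2/p$ and $1-r/p$ deleted. The proof is the same with (C3) and Lemma 5(b) omitted, since Lemma 7(a), (B.3), and (B.4) with $\beta=0$ become trivial.

The constant 2 cannot be lowered, even if only two consecutive dimensionalities are possible.

**Proposition 3.** *Assume $s=o(p)$, $s\log(p/s)=o(n)$, $r\ge1$ and $r-1=o(s)$. Fix $\delta\in(0,2)$ and let $\zeta=(2-\delta)\sqrt{s\log(p/s)/n}$. Then every estimator $\hat r$ satisfies*

$$\sup_{\Sigma\in\mathcal C(p,r-1,s,\zeta)}\mathsf P_\Sigma(\hat r\ne r-1)+\sup_{\Sigma\in\mathcal C(p,r,s,\zeta)}\mathsf P_\Sigma(\hat r\ne r)\ge1-o(1).$$

This is the covariance-model analogue of thresholds of Banks et al. (2018) and Niles-Weed and Zadik (2020), and we prove it by their truncated second moment method. The lower bound of Ohn, Lin and Kim (2024) contains a factor $\lambda$. There is no conflict with Theorem 1, because their construction has $\psi^\star=\lambda/2$.

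A change of prior is necessary. For $p\ge n$, the AdaSS prior gives mass proportional to $\binom p{|S|}^{-1}p^{-A|S|k}$ to having row support $S\neq\emptyset$ and $k\in[q]$ nonzero columns. The nonzero loadings are independent standard Laplace variables, and $\psi$ has a fixed inverse gamma law.

**Proposition 4.** *Fix $A\ge100$. Assume $2\le r\le q$, $r\log n\le\log p$, $s\ge r^2$ and $sr\log p=o(n)$, and let $\zeta=\sqrt{sr\log p/n}$. There are $\Sigma^\star\in\mathcal C(p,r,s,\zeta)$, with $\psi^\star=1$ and $\|\Sigma^\star\|=2$, such that $\mathsf E_{\Sigma^\star}\Pi_{\rm AdaSS}(\xi=r\mid Y)\to0$.*

For $r\ge5$ these matrices are covered by case 3 of Corollary 2.

## 4 Concluding remarks

An ordinary posterior distribution can count sparse factors at the exact detection threshold while adapting to the sparsity, the noise level and the factor strengths. The result is statistical. The constants in (2.1) are far from practical values, and we give no efficient sampler, whereas the AdaSS prior has a simple Gibbs sampler. The planted clique reduction of Berthet and Rigollet (2013) indicates that polynomial-time procedures cannot reach this threshold in general. We have not studied contraction of the covariance matrix. We also do not know whether another prior avoids the term $r^2/p$ when $\psi^\star$ is unknown.

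## References

- Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.
- Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proc. COLT*.
- Bhattacharya, D. and Bhattacharya, S. (2026). Bayesian nonparametric factor analysis via marginalized Dirichlet process column clustering with spike-and-slab sparsity. arXiv:2609.34546.
- Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.
- Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161.
- Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* 40.
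- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Gao, C. and Zhou, H. H. (2015). Rate-optimal posterior contraction for sparse PCA. *Ann. Statist.* 43.
- Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.
- Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* 72.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.
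- Ohn, I. and Kim, Y. (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. *Bayesian Anal.* 17.
- Ohn, I., Lin, L. and Kim, Y. (2024). A Bayesian sparse factor model with adaptive posterior concentration. *Bayesian Anal.* 19. arXiv:2305.18488.
- Ročková, V. and George, E. I. (2016). Fast Bayesian factor analysis via automatic rotations to sparsity. *J. Amer. Statist. Assoc.* 111.

## Appendix A: Proofs

### A.1 Proofs of Theorem 1 and Corollary 2

Put $\alpha=\varepsilon^4$. No constant below depends on $\varepsilon$, and $\varepsilon_0$ is chosen last, small enough in terms of these constants.

Rescaling the data only translates the prior of $\log\psi$, and we use only that its log density is 1-Lipschitz. We may therefore assume $\Sigma^\star=I+M^\star$. Write $\mathsf E=\mathsf E_{\Sigma^\star}$. Fix a set $S^\star$ of size $s$ that contains the true support. By (3.1), $F^\star=(S^\star,r)$ is a frame with $b_{F^\star}=b_\star$. Write $\tau_\star=\tau_{F^\star}$ and $M^\circ=P_{S^\star}MP_{S^\star}$. For a frame $F=(S,q)$ we always put $m=|S|$. Then

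$$m+\ell\le a_F\le\alpha^2b_F,\qquad n\tau_F^2=4b_F,\qquad\tau_F\le2\alpha,\qquad s\le\alpha^2n.\tag{A.1}$$

A frame edit from $(S,q)$ proposes $(S',q')$ with probability

$$2^{-3-|S'|-q'}\binom{m}{|S\cap S'|}^{-1}\binom{p-m}{|S'\setminus S|}^{-1}\ \ge\ 2^{-3-|S'|-q'}\binom p{|S'|}^{-1}.\tag{A.2}$$

Let $Z_{F,k}$ be the integral of $\mathsf p_\Sigma(Y)\,d\nu$ over parameters with frame $F$ and rank $k$. Let $Z^+_{F,k}$ be the same integral restricted to $\psi\ge1$. The subscripts $<r$ and $\le r$ denote sums over $k$. Put

$$D=\int e^{-\varepsilon^3b_F(1+J)}\mathsf p_\Sigma(Y)\,d\nu,\qquad \bar D=\sum_{S\subset S^\star}e^{-\varepsilon^3b_{(S,r)}}Z_{(S,r),\le r}.$$

Thus $D$ is the posterior normalizing constant. All these quantities are almost surely finite, being integrable in $Y$.

The six lemmas below are proved in Appendix B. The first describes typical data. Let $N_S=\mathbb R^S\cap\ker M^\star$, and let $N_S'$ be its orthogonal complement in $\mathbb R^{S\cup S^\star}$. Since $\mathbb R^{S\setminus S^\star}\subset N_S$, we have $d_S:=\dim N_S'\le s$. Let $\Gamma_S$ be the projection of $\mathbb R^n$ onto $YN_S'$. Let $\mathcal G_F$ be the event that all unit vectors $u\in N_S$ satisfy

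$$u^\top\widehat\Sigma u\le1+(1+4\alpha)\tau_F,\qquad|\Gamma_SYu|^2\le d_S+4\alpha n\tau_F.\tag{A.3}$$

**Lemma 5.** *There is an event $\mathcal G$, of probability at least $1-Ce^{-\ell}$, on which the following hold.*

*(a) $\mathcal G_F$ occurs for every frame $F$.*

*(b) For every frame $F$ and every subspace $V\subset\mathbb R^S$ with $\dim V\le q$,*
$$\operatorname{tr}(P_{V^\perp}\widehat\Sigma)\ge p-\dim V-C\sqrt{pa_F/n}.$$

*(c) For all nonzero $u\in\mathbb R^{S^\star}$, $|u^\top\widehat\Sigma u/u^\top\Sigma^\star u-1|\le C\alpha\tau_\star$. Also, $\sum_{j\notin S^\star}\widehat\Sigma_{jj}\le(p-s)(1+C\alpha\tau_\star)$.*

For a given parameter let $R=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ and $V_\eta=\operatorname{span}\{e_j:\lambda_j>\eta\}$. Call the parameter *$\eta$-calibrated* if

- (C1) $|v^\top Rv-1|\le\eta$ for all unit $v\in V_\eta$;
- (C2) $e_\xi^\top Re_\xi\le1+\eta$, when $\xi\ge1$;
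- (C3) $|\operatorname{tr}R-p|\le\eta\sqrt p$.

As $V_\eta$ is invariant under $\Sigma$, (C1) is equivalent to $|u^\top\widehat\Sigma u-u^\top\Sigma u|\le\eta\,u^\top\Sigma u$ on $V_\eta$.

**Lemma 6.** *There is a universal $C_1\ge8$ such that the following holds for all $Y$, $F$, $k$, all $\kappa\ge0$, and $C_1\sqrt{(m+\ell)/n}\le\eta\le1/10$. In the integral of $e^{-\kappa J}\mathsf p_\Sigma\,d\nu$ over frame $F$ and rank $k$, the parameters that are not $\eta$-calibrated contribute a fraction at most $e^{\kappa-n\eta^2/100}$. For $\kappa=0$ this is at most $1/4$. If (C3) is omitted, the same holds for the integral restricted to $\psi\ge1$.*

**Lemma 7.** *There is a universal $c_1\in(0,1)$ such that on $\mathcal G$, for every frame $F$:*

*(a) $Z_{F,k}\le e^{C\alpha b_F}Z^+_{F,k}$ for all $k$;*

*(b) every $c_1\varepsilon\tau_F$-calibrated parameter with frame $F$ has $J\ge\xi-r$.*

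**Lemma 8.** *On $\mathcal G$, we have $Z_{F^\star,<r}\le e^{-(1+3\varepsilon)b_\star}\bar D$ and $\bar D\le2D$.*

A *reference mixture* is a function $H(Y)=\int\mathsf p_{\psi(I+M)}(Y)\,d\pi$, where $\pi$ is a finite nonzero measure on $\{\psi\ge1,\ M=M^\circ\succeq0\}$.

**Lemma 9.** *For every reference mixture $H$, every $\psi>0$ and every $M\succeq0$,*
$$\mathsf E[\mathsf p_{\psi(I+M)}/H]\le\mathsf E[\mathsf p_{\psi(I+M^\circ)}/H].$$

**Lemma 10.** *For a reference mixture $H$, let $z_{F,k}=\mathsf E[1_{\mathcal G_F}Z^+_{F,k}/H]$. If $k>r$, then $z_{F,k}\le e^{C\alpha b_F}z_{F,k-1}$.*

**Proof of Theorem 1.** *Underestimation.* Let $r\ge1$. By Lemma 7(a), on $\mathcal G$,

$$D\,\Pi(\xi<r\mid Y)\le\sum_Fe^{-\varepsilon^3b_F}Z_{F,<r}\le T_1:=\sum_FZ^+_{F,<r}.$$

The function $H_1=\int_{\{\xi<r,\,\psi\ge1\}}\mathsf p_{\psi(I+M^\circ)}\,d\nu$ is a reference mixture. Integrating Lemma 9 gives $\mathsf E[T_1/H_1]\le1$.

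From any state of rank less than $r$, a frame edit reaches $(F^\star,M^\circ)$ with probability at least $2^{-3-2s}\binom ps^{-1}$. By (2.4) and Lemma 8, on $\mathcal G$,

$$H_1\le e^{(1+C\alpha)b_\star}Z_{F^\star,<r}\le2e^{-2\varepsilon b_\star}D\le e^{-\ell}D.$$

Hence $\mathsf E[1_{\mathcal G}\Pi(\xi<r\mid Y)]\le e^{-\ell}$.

*Overestimation.* Apply Lemma 6 in each frame with $\kappa=\varepsilon^3b_F$ and $\eta=c_1\varepsilon\tau_F$. The uncalibrated parameters have posterior mass at most $\max_Fe^{(\varepsilon^3-c_1^2\varepsilon^2/25)b_F}\le e^{-\ell}$. By Lemma 7, on $\mathcal G$,

$$\Pi(\xi>r\mid Y)\le e^{-\ell}+\frac{T_2}{D},\qquad T_2:=\sum_F\sum_{k>r}e^{-\varepsilon^3b_F(1+k-r)+C\alpha b_F}Z^+_{F,k}.$$

Only frames with $m,q>r$ contribute. Take the reference mixture

$$H=\sum_{S\subset S^\star}e^{-\varepsilon^3b_{(S,r)}}Z^+_{(S,r),\le r}.$$

On $\mathcal G$ we have $H\le\bar D\le2D$. Iterate Lemma 10, sum the geometric series in $k$, and apply Lemma 9. This gives

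$$\mathsf E\frac{1_{\mathcal G}T_2}{H}\le\sum_{F:\,m,q>r}e^{-\frac32\varepsilon^3b_F}z_{F,r}\le\mathsf E\bigg[\frac1H\int_{\{m,q>r,\ \xi=r,\ \psi\ge1\}}e^{-\frac32\varepsilon^3b_F}\,\mathsf p_{\psi(I+M^\circ)}\,d\nu\bigg].$$

From a state in the last integral, a frame edit reaches $(F',M^\circ)$, where $F'=(S\cap S^\star,r)$, with probability at least $8^{-m-1}$. Moreover, $b_{F'}\le b_F$ and $8^{m+1}e^{-\varepsilon^3b_F/2}\le e^{-\ell}$. By (2.4), the integral is at most $4e^{-\ell}H$. Thus $\mathsf E[1_{\mathcal G}\Pi(\xi>r\mid Y)]\le9e^{-\ell}$, and Lemma 5 completes the proof. ∎

**Proof of Corollary 2.** In case 1, $r^2/p\le r/2$ gives $b_\star\le Csr\log(p\vee n)$. In cases 2 and 3 we have $h(s)\to\infty$, $\ell\le\sqrt{h(s)}$, and eventually $r\le\sqrt{p\log(ep)}$. Hence $r/p\to0$ and $\ell r^2/p\le s\ell r/p=o(s)$. It follows that $b_\star\le Ch(s)$ in case 2 and $b_\star=(1+o(1))s\log(p/s)$ in case 3. In all cases (3.1) holds eventually and $\ell\to\infty$. ∎

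### A.2 Proof of Proposition 3

Under both hypotheses, place spikes of size one on $r-1$ coordinates. Deleting these coordinates changes $s\log(p/s)$ by a factor $1+o(1)$. It therefore suffices to show that the total variation distance between $\mathsf P_I$ and a mixture of the laws $\mathsf P_{I+\zeta vv^\top}$ tends to zero. We take $v$ uniform among vectors with $s$ nonzero entries equal to $\pm s^{-1/2}$.

Put $L=\log(p/s)$, $\kappa=n\zeta^2/4$ and $\beta=\zeta/(1+\zeta)$. Then $L,\kappa\to\infty$ and $\zeta\to0$. For some fixed $\delta'>0$, eventually $(1+2\delta')\kappa\le(1-\delta')sL$.

The likelihood ratio is $\Lambda_v=(1-\beta)^{n/2}e^{\beta|Yv|^2/2}$. Under the alternative $v$, its logarithm has mean at most $\kappa$ and variance $2\kappa$. So $\tilde\Lambda_v=\Lambda_v1\{\log\Lambda_v\le(1+\delta')\kappa\}$ satisfies $\mathsf E_I\tilde\Lambda_v\to1$. It remains to prove $\limsup\mathsf E_{v,v'}\mathsf E_I[\tilde\Lambda_v\tilde\Lambda_{v'}]\le1$ for independent $v,v'$, since then $\mathsf E_v\Lambda_v\to1$ in $L^1(\mathsf P_I)$.

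Let $\rho=v^\top v'$. For $w\in[0,1]$, Gaussian integration gives

$$\mathsf E_I(\Lambda_v\Lambda_{v'})^w=(1-\beta)^{nw}\{(1-w\beta)^2-w^2\beta^2\rho^2\}^{-n/2}.\tag{A.4}$$

For $w=1$ this equals $(1-\zeta^2\rho^2)^{-n/2}\le e^{3sL\rho^2}$. For $w=1/(1+\rho^2)$, the terms of order $\beta$ and $\beta^2$ in its logarithm cancel, leaving $O(n\beta^3)=o(\kappa)$. Since $2(1-w)\le|\rho|$, we obtain

$$\mathsf E_I[\tilde\Lambda_v\tilde\Lambda_{v'}]\le e^{(1+\delta')\kappa|\rho|+o(\kappa)}.$$

A hypergeometric variable has smaller exponential moments than the corresponding binomial (Hoeffding, 1963, Theorem 4). Applied to the overlap of the supports, this gives

$$\mathsf E_{v,v'}e^{ts\rho}\le\exp\{(s^2/p)(\cosh t-1)\}.$$

Fix $\rho_0\in(0,1/12)$. With $t=\pm L$, the pairs with $|\rho|\ge\rho_0$ contribute at most $2e^{s-\delta'\rho_0sL}\to0$.

For $0<x\le\rho_0$, take $t=xL/(2\rho_0)\le L/2$ and use $\cosh t-1\le t^2e^{L/2}$. For large $n$ this gives $\mathsf P(|\rho|\ge x)\le2e^{-sLx^2/(4\rho_0)}$. The remaining pairs thus contribute at most

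$$1+6\int_0^\infty e^{3y-y/(4\rho_0)}\,dy=1+\frac{24\rho_0}{1-12\rho_0}.$$

Let $\rho_0\downarrow0$. ∎

### A.3 Proof of Proposition 4

Note that $p\ge n^2$ and $s':=s-r+1\ge s/2$. Let $v$ have entries $s'^{-1/2}$ on $\{r,\dots,s\}$ and zero elsewhere. Put $\Sigma_0=I+P_{[r-1]}$ and $\Sigma^\star=\Sigma_0+\zeta vv^\top$.

For $S\subset[p]$ let $U=S\cup[r-1]\cup\{s+1,\dots,s+r\}$. Let $T_S$ consist of the columns of $Y$ in $U$ and the Frobenius norm of the other columns. Every event $\mathcal E$ determined by $T_S$ satisfies

$$\mathsf P_{\Sigma^\star}(\mathcal E)^2\le2e^{y_S}\mathsf P_{\Sigma_0}(\mathcal E),\qquad y_S=2n\zeta^2\min(|S|/s',1)^2.\tag{A.5}$$

For $|S|\ge s'$, this follows from Cauchy–Schwarz and (A.4) with $w=\rho=1$. Otherwise, rotate the part of $v$ outside $U$ uniformly at random, which leaves the law of $T_S$ unchanged. Two independent copies have overlap at most $|S|/s'+|\theta|$ in absolute value, where $\theta$ is a coordinate of a uniform unit vector in dimension at least $p/2$. The second moment of the mixture likelihood ratio is then at most $e^{y_S}\mathsf Ee^{2n\zeta^2\theta^2}\le e^{y_S}(1-8n\zeta^2/p)^{-1/2}$, which proves (A.5).

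Let $W_{S,k}$ be the AdaSS marginal density given support $S$ and $k$ columns, divided by $\mathsf p_{\Sigma_0}$. It is a function of $T_S$ with mean one under $\Sigma_0$. By Markov's inequality, (A.5) and a union bound, with $\mathsf P_{\Sigma^\star}$-probability tending to one,

$$W_{S,r}\le p^{4|S|}e^{y_S}\quad\text{for all }S\ne\emptyset.$$

Here $y_S\le4r|S|\log p$, and $y_S\le32r\log p$ if $|S|\le2r$.

For $|S|\le r-2$ this bound improves by a factor $2e^{-cn}$. Indeed, the event that $\widehat\Sigma_{jj}\ge\frac32\widehat\Sigma_{j'j'}$ for all $j<r$ and $s<j'\le s+r$ has probability tending to one under $\Sigma^\star$. Under any parameter with such a support, some pair $j,j'$ lies outside $S$, so the event has probability at most $2e^{-cn}$. Apply Markov's inequality to $W_{S,r}$ times its indicator.

Given support $[r-1]$ and $r-1$ columns, consider the parameters whose loadings are within $n^{-3}$ of the identity matrix entrywise and for which $|\psi-1|\le1/(np)$. They have conditional prior mass at least $p^{-5r}$. On this set $n\|\Sigma-\Sigma_0\|_{\rm F}^2\to0$ uniformly, so the corresponding mixture approaches $\mathsf P_{\Sigma_0}$ in total variation. By (A.5) with $S=\emptyset$, we get $W_{[r-1],r-1}\ge p^{-6r}$ with $\mathsf P_{\Sigma^\star}$-probability tending to one.

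On these events, the posterior mass of $\{\xi=r,|S|=m\}$ is at most $p^{7r+4m-A(mr-(r-1)^2)}e^{y_S}$, with the extra factor when $m\le r-2$. This is at most

$$2e^{-cn}p^{Ar^2+47r}\ \ (m\le r-2),\qquad p^{(47-A/2)r}\ \ (r-1\le m\le2r),\qquad p^{(8-A/2)mr}\ \ (m>2r).$$

Since $r^2\log p=o(n)$, the sum over $m$ tends to zero. ∎

## Appendix B: Proofs of the lemmas in Appendix A

We use three standard facts.

- (F1) Each of the events $\chi^2_d\ge d+2\sqrt{dx}+2x$ and $\chi^2_d\le d-2\sqrt{dx}$ has probability at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1).
- (F2) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$. For a $d\times m$ standard Gaussian matrix, the largest singular value has mean at most $\sqrt d+\sqrt m$, and the smallest has mean at least $\sqrt d-\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13).
- (F3) For $\theta<1/2$, the unit sphere of $\mathbb R^m$ has a $\theta$-net of size at most $(3/\theta)^m$. Hence caps of radius $\theta$ have measure at least $(\theta/3)^m$. For symmetric $G$, the maximum of $|v^\top Gv|$ over the net is at least $(1-2\theta)\|G\|$.

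A matrix edit with direction $v$ and step $t'$ changes the log-likelihood by $\frac n2f(t',v^\top Rv)$. Replacing $\psi$ by $(1+t)\psi$ changes it by $\frac{np}2f(t,\operatorname{tr}R/p)$. Here

$$f(t,\rho)=\frac{t\rho}{1+t}-\log(1+t)\ \ge\ \frac{t(\rho-1)}{1+t}-\frac{t^2}2-|t|^3\qquad(|t|\le1/10).\tag{B.1}$$

Let $E$ be spanned by some of the $e_j$, and let $v_0\in E$ be a unit vector. Let $I_v\subset[-T,T]$ be intervals of length at least $n^{-1/2}$. By (F3), a matrix edit has $v\in E$, $|v-v_0|\le\theta$ and $t\in I_v$ with probability at least

$$\frac{(\theta/6)^m}{\pi(1+nT^2)}.\tag{B.2}$$

For $\theta=\alpha$ and $T=4\tau_F$, this is at least $e^{-C\alpha b_F}$, because $m\le\alpha^2b_F$ and $\sqrt{b_F}\le\alpha b_F$.

**Removal of the smallest spike.** Suppose that $\xi\ge1$, $\lambda_\xi\le2\tau_F$, and (C2) holds with $\eta=C_1\alpha\tau_F$. With probability at least $e^{-C\alpha b_F}$, the matrix edit has $v=e_\xi$ and $t'=-\lambda_\xi/(1+\lambda_\xi)$, which sets $\lambda_\xi$ to zero. In this case $f(t',\rho)=\log(1+\lambda_\xi)-\lambda_\xi\rho$. So the log-likelihood falls by at most $n\lambda_\xi^2/4+C\alpha b_F$.

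### B.1 Proof of Lemma 5

Let $x_S=h(m)+m+\ell$, so that $\sum_Se^{-x_S}\le2e^{-\ell}$.

(a) Since $\tau_F$ increases with $q$, it suffices to treat $F=(S,0)$. Apply (F1) with $x=b_F$ on an $\alpha$-net of the unit sphere of $N_S$. By (F3), all unit $u\in N_S$ satisfy

$$|u^\top\widehat\Sigma u-1|\le\frac{1+\alpha}{1-2\alpha}\tau_F\le(1+4\alpha)\tau_F,$$

except with probability $2(3/\alpha)^me^{-b_F}\le2e^{-x_S}$. Next, $YP_{N_S}$ is independent of $\Gamma_S$. By (F2), $\|\Gamma_SYP_{N_S}\|\le\sqrt{d_S}+2\sqrt{b_F}$ except with probability $e^{-b_F}\le e^{-x_S}$. Squaring and using $d_S,b_F\le\alpha^2n$ gives the second bound in (A.3).

(b) Write $Y=X\Sigma^{\star1/2}$ with $X$ standard Gaussian, and let $k=\dim V$. The matrix $\Sigma^{\star1/2}P_{V^\perp}\Sigma^{\star1/2}$ has kernel $V'=\Sigma^{\star-1/2}V$, and its nonzero eigenvalues are at least one. Thus

$$n\operatorname{tr}(P_{V^\perp}\widehat\Sigma)\ge\|X\|_{\rm F}^2-\|XP_{V'}\|_{\rm F}^2.$$

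By (F1), $\|X\|_{\rm F}^2\ge np-2\sqrt{np\ell}$ except with probability $e^{-\ell}$.

For $k\ge1$, consider the supremum of $\|XP_{V'}\|_{\rm F}$ over $k$-dimensional subspaces of $\Sigma^{\star-1/2}\mathbb R^S$. It is 1-Lipschitz in $X$, with mean at most $\sqrt k(\sqrt n+\sqrt m)$. Except with probability $e^{-x_S-k}$, it is at most $\sqrt{kn}+y$, where $y=\sqrt{km}+\sqrt{2(x_S+k)}\le C\sqrt{kn}$. Since $k\le m\wedge q$ and $h(m)\le p$, we have $ky^2\le Cpa_F$. Therefore $\|XP_{V'}\|_{\rm F}^2\le kn+C\sqrt{npa_F}$. Take a union bound over $S$ and $k$.

(c) Apply (F2) and (F1) with $x=\ell$, noting that $\sqrt{(s+\ell)/n}\le\alpha\tau_\star$. ∎

### B.2 Proof of Lemma 6

Suppose that (C1) fails. The compression $G$ of $R-I$ to $V_\eta$ has a unit eigenvector $v_0$ with eigenvalue $\sigma\|G\|$, where $\sigma=\pm1$ and $\|G\|>\eta$. Every unit $v\in V_\eta$ with $|v-v_0|\le1/4$ satisfies $\sigma(v^\top Rv-1)\ge\eta/2$. For $\sigma t\in[\eta/8,\eta/4]$ the edit preserves the rank, since $\gamma(v)\ge\eta/(1+\eta)$. By (B.1), it raises the log-likelihood by at least $n\eta^2/64$. If (C2) fails, the same holds with $v=e_\xi$ and $\sigma=1$.

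By interlacing, these edits change $J$ by at most one. By (B.2) and (2.4), each of the two failures contributes a fraction at most $4\pi\,24^m(1+n\eta^2)e^{\kappa-n\eta^2/64}$. This argument applies separately to each value of $\psi$.

If (C3) fails, let $\sigma$ be the sign of $\operatorname{tr}R-p$, and multiply $\psi$ by $1+\sigma\eta/(4\sqrt p)$. The log-likelihood rises by at least $n\eta^2/64$. For each sign the map is a translation of $\log\psi$, which changes its prior density by a factor at most 2. So this failure contributes a fraction at most $4e^{-n\eta^2/64}$.

Since $n\eta^2\ge C_1^2(m+1)$, the lemma follows for large $C_1$. ∎

### B.3 Proof of Lemma 7

Consider an $\eta$-calibrated parameter, with $\eta$ as in Lemma 6. Put $V=V_\eta$ and $k'=\dim V\le q\le p/2$. We have

$$P_{V^\perp}(I+M)^{-1}\succeq(1-\eta)P_{V^\perp}+\eta P_{\ker M}.$$

Use (C1), (C3), and Lemma 5(b) for both $V$ and $\operatorname{range}(M)$. This gives

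$$p+\eta\sqrt p\ge\operatorname{tr}R\ge k'(1-\eta)+\psi^{-1}\big(p-k'-\eta q-C\sqrt{pa_F/n}\big).$$

Let $w=\sqrt{p+q^2}/p\in[p^{-1/2},1]$. Since $\sqrt{a_F/(np)}\le w\eta$, rearranging yields, for a universal $C_2$,

$$\psi\ge1-C_2w\eta.\tag{B.3}$$

(a) Take $\eta=C_1\sqrt{(m+\ell)/n}$ and $t=2C_2w\eta$. By Lemma 6, calibrated parameters carry at least three quarters of $Z_{F,k}$. Multiplying $\psi$ by $1+t$ maps them into $\{\psi\ge1\}$ and changes the prior density of $\log\psi$ by a factor at most 2. By (B.1) and (C3), the log-likelihood falls by at most

$$\tfrac{np}2\big(t\eta/\sqrt p+t^2\big)\le Cnpw^2\eta^2\le Ca_F\le C\alpha b_F.$$

(b) Take $\eta=c_1\varepsilon\tau_F$ and suppose $\lambda_{r+1}\ge(1+\varepsilon)\tau_F$. The span of $e_1,\dots,e_{r+1}$ lies in $V_\eta$ and contains a unit vector $u\in N_S$. By (C1) and (B.3), for small $c_1$,

$$u^\top\widehat\Sigma u\ge(1-\eta)(1-C_2\eta)\{1+(1+\varepsilon)\tau_F\}\ge1+(1+\varepsilon/2)\tau_F.$$

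This contradicts (A.3). Hence at most $r$ eigenvalues reach $(1+\varepsilon)\tau_F$, so $J\ge\xi-r$. ∎

### B.4 Proof of Lemma 8

Both claims are trivial for $r=0$, so let $r\ge1$.

*First claim.* Write $\tau=\tau_\star$, $\eta=C_1\alpha\tau$ and $\beta=r/(p-r)\le1$. Take an $\eta$-calibrated parameter with frame $F^\star$ and $\xi<r$. Let

$$1+\theta=\max_{0\ne u\in\mathbb R^{S^\star}}\frac{u^\top\widehat\Sigma u}{u^\top\Sigma u},$$

the largest eigenvalue of $R$ on $\mathbb R^{S^\star}$. By Lemma 5(c), the ratio is at most $(1+C\eta)/\psi$ on $N_{S^\star}$, which has dimension $s-r$. The Courant–Fischer theorem, Lemma 5(c) and (C3) give

$$p(1-\eta)\le\operatorname{tr}R\le r(1+\theta)+(p-r)(1+C\eta)/\psi.$$

With $\theta_+=\theta\vee0$, it follows that

$$1/\psi\ge1-\beta\theta_+-C\eta.\tag{B.4}$$

Since $\xi<r$, there is a unit vector in $\operatorname{range}(M^\star)\cap\ker M$. Evaluating the ratio there, and using (3.1), we get

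$$1+\theta\ge(1-C\eta)\{1+(1+\beta)(1+2\varepsilon)\tau\}/\psi.$$

If $\theta\le2\tau$, this and (B.4) give $\theta+\beta\theta_+\ge(1+\beta)(1+2\varepsilon)\tau-C\alpha\tau$. So in every case $\theta\ge(1+2\varepsilon-C\alpha)\tau$.

The matrix $G=(1+\theta)I-R$ is positive semidefinite on $\mathbb R^{S^\star}$. Its compression to $V_\eta$ has norm at most $\theta+\eta$. On the orthogonal complement of $V_\eta$ in $\mathbb R^{S^\star}$, we have $\Sigma\preceq\psi(1+\eta)I$ and $\widehat\Sigma\succeq(1-C\eta)I$. By (B.4), the compression of $G$ to this complement has norm at most $2\theta+C\eta$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|G\|\le4\theta$ on $\mathbb R^{S^\star}$.

Let $v_0\in\mathbb R^{S^\star}$ be a unit vector with $Gv_0=0$. Every unit $v\in\mathbb R^{S^\star}$ with $|v-v_0|\le\alpha$ then has $v^\top Rv-1\ge(1-4\alpha^2)\theta$. For $t\in[(1+2\varepsilon)\tau,(1+2\varepsilon+\alpha)\tau]$, the edit produces a state of rank at most $r$. By (B.1), it raises the log-likelihood by at least $\{(1+2\varepsilon)^2-C\alpha\}b_\star$. Lemma 6, (B.2) and (2.4) give

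$$Z_{F^\star,<r}\le e^{-\{(1+2\varepsilon)^2-C\alpha\}b_\star}Z_{F^\star,\le r}.$$

The first claim follows from $Z_{F^\star,\le r}\le e^{\varepsilon^3b_\star}\bar D$.

*Second claim.* The part of $\bar D$ with $J=0$ is at most $D$. So it suffices to bound the part with $J\ge1$ by $\bar D/2$. By Lemma 6, the parameters that are not $C_1\alpha\tau_F$-calibrated contribute at most $\bar D/4$.

Fix $F=(S,r)$ with $S\subset S^\star$. A parameter with $J\ge1$ has either $\xi<r$, or $\xi=r$ and $\lambda_r<(1+\varepsilon)\tau_F$. In the latter case, remove the smallest spike. By (2.4), the calibrated parameters with $J\ge1$ contribute at most $e^{\{(1+\varepsilon)^2+C\alpha\}b_F}Z_{F,<r}$.

A frame edit from $F$ to $F^\star$ leaves $M$ unchanged, and

$$\binom{p-m}{s-m}=\binom ps\binom sm\Big/\binom pm\le e^{b_\star-b_F+2s}.$$

By (A.2) and (2.4), $Z_{F,<r}\le e^{b_\star-b_F+Cs}Z_{F^\star,<r}$. Sum over the $2^s$ sets $S$, and use $b_F\le b_\star$ and the first claim. The total is at most

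$$e^{\{(1+\varepsilon)^2+C\alpha\}b_\star}Z_{F^\star,<r}\le e^{-\varepsilon b_\star/2}\bar D\le\bar D/4.\qquad∎$$

### B.5 Proof of Lemma 9

Let $g=\mathsf p_{\Sigma^\star}/H$, so that $\mathsf E[\mathsf p_\Sigma/H]=\mathsf E_\Sigma g$. We have

$$\frac1{g(Y)}=\int\Big(\frac{\det\Sigma^\star}{\det\tilde\Sigma}\Big)^{n/2}\exp\Big\{\tfrac12\operatorname{tr}\big[(\Sigma^{\star-1}-\tilde\Sigma^{-1})Y^\top Y\big]\Big\}\,d\pi(\tilde\Sigma).\tag{B.5}$$

Each matrix $\Sigma^{\star-1}-\tilde\Sigma^{-1}$ is block diagonal with respect to $S^\star$, and its block outside $S^\star$ is a nonnegative multiple of the identity. Hence $g$ depends only on $YP_{S^\star}$ and $\|Y(I-P_{S^\star})\|_{\rm F}$, and it is nonincreasing in the latter.

With $W,X$ independent standard Gaussian matrices, realize the two laws as

$$\sqrt\psi\,(WM^{1/2}+X)\qquad\text{and}\qquad\sqrt\psi\,(WM^{1/2}P_{S^\star}+X).$$

These matrices have the same columns in $S^\star$. Given $W$ and $XP_{S^\star}$, the squared norm of the other columns, divided by $\psi$, is noncentral chi-squared for the first and central chi-squared for the second. The former is stochastically larger, which proves the lemma. ∎

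### B.6 Proof of Lemma 10

Write $b=b_F$, $\tau=\tau_F$, $N=N_S$, $d=d_S$, $\Gamma=\Gamma_S$ and $\eta=C_1\alpha\tau$. By Lemma 6, at the cost of a factor $4/3$, we may restrict $Z^+_{F,k}$ to parameters satisfying (C1) and (C2). Those with $\lambda_k\le\eta$ contribute at most $e^{C\alpha b}Z^+_{F,k-1}$ for every $Y$, by removal of the smallest spike.

Now fix a parameter with frame $F$, rank $k$, $\lambda_k>\eta$ and $\psi\ge1$. Then $V_\eta=\operatorname{range}(M)$. Let $\mathcal E$ be the set of $Y\in\mathcal G_F$ for which (C1) holds, and let $g=\mathsf p_{\Sigma^\star}/H$. We may assume that $\mathcal E$ is nonempty. We show that, with probability at least $e^{-C\alpha b}$, a matrix edit gives a parameter $\Sigma'$ of rank $k-1$ such that

$$\mathsf E_\Sigma[1_{\mathcal E}\,g]\le e^{C\alpha b}\,\mathsf E_{\Sigma'}[1_{\mathcal G_F}\,g].\tag{B.6}$$

The lemma then follows from Fubini's theorem and (2.4).

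*Changing the parameter.* Since $k>r$, there is a unit vector $u\in V_\eta\cap N$, chosen without reference to $Y$. Put $\sigma^2=u^\top\Sigma u\ge1$ and $v_0=\Sigma^{1/2}u/\sigma\in V_\eta$. As $\mathcal E\neq\emptyset$, (C1) and (A.3) force $\sigma^2\le1+2\tau$. By Cauchy–Schwarz,

$$\gamma(v_0)\le v_0^\top Kv_0=1-\psi/\sigma^2\le2\tau.$$

Also $\|K^+\|\le2/(\alpha\tau)$. For a unit vector $v\in V_\eta$ with $|v-v_0|\le\alpha$, we therefore have

$$\gamma(v)^{-1/2}=|(K^+)^{1/2}v|\ge(2\tau)^{-1/2}-(2\alpha/\tau)^{1/2},$$

so $\gamma:=\gamma(v)\le3\tau$. By (B.2), with probability at least $e^{-C\alpha b}$ the edit selects such a $v$ and $t\le-\gamma$. It then produces $\Sigma'=\Sigma^{1/2}(I-\gamma vv^\top)\Sigma^{1/2}$, which has $k-1$ factors. Fix such a $v$.

*Changing the data.* For almost every $Y$, define

$$z=\frac{(I-\Gamma)Yu}{|(I-\Gamma)Yu|},\qquad\Phi(Y)=Y-(1-\sqrt{1-\gamma})\,zz^\top YP_N.$$

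The map $\Phi$ acts in three stages:

- It fixes $Yw$ for $w\perp N$, and hence fixes $\Gamma$.
- It fixes $\Gamma Yu$ and multiplies $(I-\Gamma)Yu$ by $\sqrt{1-\gamma}$, and hence fixes $z$.
- For $w\in N$ orthogonal to $u$, it multiplies the component of $Yw$ along $z$ by $\sqrt{1-\gamma}$.

This triangular form shows that $\Phi$ is a bijection of a set of full measure, with Jacobian $\Delta=(1-\gamma)^{(n-d+\dim N-1)/2}$. For $w\in N$ we have $|\Phi(Y)w|\le|Yw|$ and $\Gamma\Phi(Y)w=\Gamma Yw$. So $\Phi$ maps $\mathcal G_F$ into itself.

Let $U=S\cup S^\star$ and $x=P_NY^\top z\in N$. Since $z\perp YN_S'$, the map $\Phi$ subtracts $\gamma xx^\top$ from the $U\times U$ block of $Y^\top Y$. It leaves the complementary diagonal block unchanged. The matrices in (B.5) are block diagonal with respect to $U$, and

$$x^\top(\Sigma^{\star-1}-\tilde\Sigma^{-1})x=|x|^2-x^\top\tilde\Sigma^{-1}x\ge0,$$

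because $\tilde\Sigma\succeq I$. Therefore $g(\Phi(Y))\ge g(Y)$.

*Comparing densities.* The matrix $\Sigma'$ is also block diagonal with respect to $U$. Hence

$$\log\frac{\mathsf p_{\Sigma'}(\Phi(Y))\,\Delta}{\mathsf p_\Sigma(Y)}=\frac n2f(-\gamma,v^\top Rv)+\frac\gamma2x^\top\Sigma'^{-1}x+\log\Delta.\tag{B.7}$$

Let $Y\in\mathcal E$. By (C1), (A.3) and $\sigma\ge1$,

$$(x^\top u)^2=|Yu|^2-|\Gamma Yu|^2\ge\sigma^2(n-d-C\alpha n\tau).$$

Moreover, $u^\top\Sigma'u=\sigma^2\{1-\gamma(v^\top v_0)^2\}\le\sigma^2\{1-\gamma(1-\alpha^2)\}$. By Cauchy–Schwarz,

$$x^\top\Sigma'^{-1}x\ge\frac{(x^\top u)^2}{u^\top\Sigma'u}\ge(n-d-C\alpha n\tau)\{1+\gamma(1-\alpha^2)\}.$$

Using (C1), (B.1), (A.1) and $\gamma\le3\tau$, the three terms of (B.7) satisfy

$$\begin{aligned}
\tfrac n2f(-\gamma,v^\top Rv)&\ge-\tfrac14n\gamma^2-C\alpha b,\\
\tfrac\gamma2x^\top\Sigma'^{-1}x&\ge\tfrac12(n-d)\gamma+\tfrac12n\gamma^2-C\alpha b,\\
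\log\Delta&\ge-\tfrac12(n-d)\gamma-\tfrac14n\gamma^2-C\alpha b.
\end{aligned}$$

The leading terms cancel, so (B.7) is at least $-C\alpha b$. Changing variables,

$$\int_{\mathcal G_F}\mathsf p_{\Sigma'}\,g\,dY\ge\int_{\mathcal E}\mathsf p_{\Sigma'}(\Phi(Y))\,g(\Phi(Y))\,\Delta\,dY\ge e^{-C\alpha b}\int_{\mathcal E}\mathsf p_\Sigma\,g\,dY.$$

This is (B.6). ∎
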